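\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\W}{\mathbf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Proof of the Consistency of Maximum Likelihood Estimation
in Probabilistic Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic principal component analysis (PPCA) is a Gaussian latent variable
model whose loading matrix is determined only up to rotation. Datta and
Chakrabarty formulated its consistency theorem in a quotient of the parameter
space: the likelihood ratio tends to zero uniformly on every closed set that
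avoids the true parameters, so that exact and approximate maximum likelihood
estimators converge.

We prove this theorem by expanding one square. In Cholesky coordinates, the
inequality $\log(1+t)\leqslant t$ places the log-likelihood ratio below a
paraboloid on the whole parameter space. The proof uses no eigenvalues, no formula
for the estimator and no general consistency theorem. It gives the almost sure and
the in-probability statements together, and it removes the compactness assumption
from covariance estimation.
\end{abstract}

\section{Introduction}

Probabilistic principal component analysis \citep{tipping} equips principal
components with a likelihood. An observation $x\in\R^p$ is modelled as
$x=\W z+\varepsilon$, with a standard normal latent vector $z\in\R^q$, $q<p$, and
independent isotropic Gaussian noise of variance $\sigma^2$. Multiplying $\W$ on
the right by an orthogonal matrix does not change the law of $x$. An estimator can
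therefore only be asked to approach the set $C$ of all parameters that produce the
true law.

\citet{dc}, following \citet{redner}, express this as convergence in the space
obtained by collapsing $C$ to a point. Their main results, Theorems 5.1 and 5.2 of
their paper, go beyond the maximum likelihood estimator (MLE). They control the
likelihood ratio uniformly on arbitrary closed sets disjoint from $C$, and they
cover every estimator whose likelihood is at least a fixed multiple of the
likelihood at the truth. Their argument metrizes the quotient, examines five
regularity conditions there, and appeals to \citet{wald} and \citet{wolfowitz}.
The difficulty lies in the uniformity, because $\W$ may be large and $\sigma^2$
may be close to zero.

\textit{The contribution of this paper is a direct proof.} We attach a number
$\delta_n$ to the sample, measuring the error of the sample covariance matrix, and
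a triangular matrix $B_\theta$ to the parameter, vanishing exactly on $C$. As soon
as $\delta_n\leqslant 1/4$,
\[
\frac1n\log(\text{likelihood ratio at }\theta)\;\leqslant\;
\delta_n^2-\frac18\|B_\theta\|^2\qquad\text{for every }\theta .
\]
The first term does not involve the parameter and tends to zero by the law of
large numbers. The second does not involve the data and stays away from zero on
closed sets disjoint from $C$. All the consistency results of \citet{dc} follow,
with their hypothesis on dependent data made precise in Section~\ref{results}.

\textit{Plan of the paper.} Section~\ref{background} compares the argument with
earlier ones. Sections~\ref{problem} and~\ref{quotient} fix the model and the
meaning of convergence. The results are stated in Section~\ref{results}, and
Section~\ref{proofs} contains the entire proof of the theorems.
Section~\ref{aux} records two side facts, on the existence of the MLE and on the
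weak law hypothesis. Sections~\ref{limits} and~\ref{conclusion} discuss the scope
of the method.

\section{Background and Previous Work}\label{background}

The method of \citet{wald} covers a compact set by finitely many balls, applies
the law of large numbers to an envelope of the log-density on each ball, and uses
one more envelope near infinity. \citet{wolfowitz} gave a version based on the
weak law, and \citet{redner} one for non-identifiable families. For PPCA the
envelope near infinity is infinite almost everywhere, so two of the conditions
asserted in \citet{dc} do not hold (Appendix~\ref{waldfails}). Our proof shows
that their main theorems are nevertheless true. A recent quotient consistency
result for Gaussian latent variable models \citep[Proposition B.3]{balanov} rests
on a uniform law of large numbers over a compact parameter space.

A second route starts from the formula of \citet{tipping} for the MLE and uses
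continuity of eigenvalues and eigenspaces. It requires the global maximization of
the likelihood to be solved first, and it concerns only the exact maximizer. The
formula is also used by \citet{drton}, who study model selection and the
singularities of PPCA at loading matrices of deficient rank.

The closest earlier work is on factor analysis and covariance structures
\citep{anderson,gill,kano,shapiro}. We take from it the plan of using only the
convergence of the sample covariance matrix, recovering the covariance first and
the parameter afterwards. Our Lemma~\ref{separation} plays the part of the strong
identifiability condition of that literature. In its usual form the argument works
with the discrepancy $\sum_j(\lambda_j-1-\log\lambda_j)$, where the $\lambda_j$
are the eigenvalues of the sample covariance matrix relative to the fitted one. It
can be adapted to the present problem. One deduces from the shape of
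$\lambda-1-\log\lambda$ that a small discrepancy forces every $\lambda_j$ towards
$1$, passes from eigenvalues back to matrices, and obtains uniformity by a limiting
argument in which the sample and the parameter vary together. Alternatively, one
can localize by concavity in the natural parameter, as for general exponential
families \citep{berk}. Lemma~\ref{parabola} replaces these steps by one explicit
inequality, with neither diagonalization nor localization.

The ingredients of that lemma are known. In the Cholesky factor of the inverse
covariance, the Gaussian log-likelihood is a quadratic form plus a sum of
logarithms; \citet{khare} use this to obtain a convex estimation problem.
Balancing a linear noise term against a quadratic term is the ``basic inequality''
of least squares theory \citep{geer}. What we add is the observation that together
they give the full uniform consistency theorem in a few lines.

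\section{Problem Statement}\label{problem}

\textbf{Notation.} We write $|x|$ for the Euclidean norm, $\|A\|$ for the
Frobenius norm and $I$ for the $p\times p$ identity. The Cauchy--Schwarz
inequality gives $|\tr(AA')|\leqslant\|A\|\|A'\|$ and
$\|AA'\|\leqslant\|A\|\|A'\|$.

\medskip\noindent
\textbf{The PPCA model.} Fix integers $1\leqslant q<p$. The parameter space is
$\Theta=\R^{p\times q}\times(0,\infty)$, with Euclidean distance $d$. For
$\theta=(\W,\sigma^2)$, let $f(x;\theta)$ be the centered normal density with
covariance
\[
\Sigma_\theta=\W\W^T+\sigma^2I=L_\theta L_\theta^T .
\]
Here $L_\theta$ is the Cholesky factor, which is lower triangular with positive
diagonal. The true parameter is $\theta_0=(\W_0,\sigma_0^2)$, where $\W_0$ may
have any rank, and we abbreviate $\Sigma_0=\Sigma_{\theta_0}$ and
$L_0=L_{\theta_0}$. Put
\[
C=\{\theta\in\Theta:\Sigma_\theta=\Sigma_0\}.
\]
The data $x_1,x_2,\ldots$ are realizations of random vectors $X_1,X_2,\ldots$,
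each with density $f(\cdot\,;\theta_0)$. Define
\[
\Lambda_n(\theta)=\prod_{i=1}^n\frac{f(x_i;\theta)}{f(x_i;\theta_0)},\qquad
M_n=\frac1n\sum_{i=1}^nx_ix_i^T,\qquad
E_n=L_0^{-1}M_nL_0^{-T}-I,\qquad \delta_n=\|E_n\|.
\]
Thus $\delta_n\to0$ if and only if $M_n\to\Sigma_0$.

``Closed'' always means closed relative to $\Theta$. A closed set may be
unbounded, and $\sigma^2$ may approach zero on it. Suprema of $\Lambda_n$ are
measurable, since by continuity they can be taken over countable dense subsets.

\section{Convergence in the quotient space}\label{quotient}

The space $\Theta/C$ identifies all points of $C$ and no others. Write $[\theta]$
for the class of $\theta$. The open neighbourhoods of $[\theta_0]$ in the quotient
topology are the images of the open sets containing $C$. Hence
$[\theta_n]\to[\theta_0]$ means:
\begin{equation}\label{conv}
\text{for every closed $S$ disjoint from $C$,}\quad
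\theta_n\notin S\ \text{ for all large }n.
\end{equation}
Likewise, convergence in probability means that $\PP(\theta_n\in S)\to0$ for every
such $S$.

\citet{dc} also use the metric
$\bar d([\theta],[\phi])=\min\{d(\theta,\phi),\,d(\theta,C)+d(\phi,C)\}$, for
which $\bar d([\theta],[\theta_0])=d(\theta,C)$. Taking
$S=\{\theta:d(\theta,C)\geqslant\eta\}$ with $\eta>0$ shows that each of the two
notions above implies its counterpart for $\bar d$. Our results therefore hold in
both senses.

\section{Theoretical Results}\label{results}

Everything follows from a statement that involves no probability.

\begin{theorem}\label{finite}
For every closed $S\subset\Theta$ disjoint from $C$ there is $\gamma>0$, depending
only on $S$ and $\theta_0$, such that for all $n$ and all
$x_1,\ldots,x_n\in\R^p$,
\[
\delta_n\leqslant\gamma\quad\Longrightarrow\quad
\sup_{\theta\in S}\Lambda_n(\theta)\leqslant e^{-\gamma^2n}.
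\]
\end{theorem}

The next result contains the main theorems of \citet[Theorems 5.1 and 5.2]{dc}. An
estimator is a measurable function $\theta_n$ of $x_1,\ldots,x_n$ with values in
$\Theta$.

\begin{theorem}[Strong consistency]\label{strong}
Suppose that the $X_i$ are independent or, more generally, that $M_n\to\Sigma_0$
almost surely.
\begin{enumerate}
\item[(a)] For every closed $S$ disjoint from $C$, almost surely
$\sup_{\theta\in S}\Lambda_n(\theta)\to0$.
\item[(b)] Let $c>0$, and let $\theta_n$ be estimators such that almost surely
$\Lambda_n(\theta_n)\geqslant c$ for all large $n$. Then almost surely
$[\theta_n]\to[\theta_0]$ and $\Sigma_{\theta_n}\to\Sigma_0$.
\end{enumerate}
\end{theorem}

For dependent data, \citet[Theorems 5.6 and 5.7]{dc} assume a weak law of large
numbers and refer to \citet{wolfowitz}. The assumption must concern the functions
of $X_i$ that are averaged in the likelihood argument, since
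$n^{-1}\sum_iX_i\to0$ alone does not give consistency (Appendix~\ref{meanfails}).
We need it only for $X_iX_i^T$. By Lemma~\ref{weaklaw}, this follows from the weak
law for the log-densities, and also from the weak law for their local envelopes.

\begin{theorem}[Consistency under a weak law]\label{weak}
Suppose that $M_n\to\Sigma_0$ in probability.
\begin{enumerate}
\item[(a)] For every closed $S$ disjoint from $C$ there is $h\in(0,1)$, depending
only on $S$ and $\theta_0$, such that
$\PP(\sup_{\theta\in S}\Lambda_n(\theta)>h^n)\to0$.
\item[(b)] Let $c>0$, and let $\theta_n$ be estimators with
$\PP(\Lambda_n(\theta_n)\geqslant c)\to1$. Then $[\theta_n]\to[\theta_0]$ and
$\Sigma_{\theta_n}\to\Sigma_0$ in probability.
\end{enumerate}
\end{theorem}

Finally we recover Corollaries 5.3 and 5.8 and Theorems 5.4 and 5.9 of \citet{dc},
without the compactness assumed in the last two.

\begin{cor}[The MLE and its covariance matrix]\label{mle}
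Let $\Theta_0$ be a closed set containing $\theta_0$, for instance $\Theta$
itself. Let $\theta_n=(\widehat\W,\widehat\sigma^2)$ be an estimator that
maximizes the likelihood over $\Theta_0$ whenever a maximizer exists. Then
\[
[\theta_n]\to[\theta_0]\qquad\text{and}\qquad
\widehat\W\widehat\W^T+\widehat\sigma^2I\to\W_0\W_0^T+\sigma_0^2I,
\]
almost surely under the hypothesis of Theorem~\ref{strong}, and in probability
under that of Theorem~\ref{weak}.
\end{cor}

\section{Proof of theoretical results}\label{proofs}

Set $B_\theta=L_\theta^{-1}L_0-I$. The matrix $I+B_\theta$ is lower triangular
with positive diagonal, and
\begin{equation}\label{recover}
\Sigma_\theta=L_0(I+B_\theta)^{-1}(I+B_\theta)^{-T}L_0^T .
\end{equation}
In particular, $B_\theta\to0$ implies $\Sigma_\theta\to\Sigma_0$.

\begin{lemma}\label{parabola}
If $\delta_n\leqslant1/4$, then
$\frac1n\log\Lambda_n(\theta)\leqslant\delta_n^2-\frac18\|B_\theta\|^2$ for every
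$\theta\in\Theta$.
\end{lemma}

\begin{proof}
Write $B=B_\theta$ and $y_i=L_0^{-1}x_i$, so that $L_\theta^{-1}x_i=y_i+By_i$.
Since $\log(1+t)\leqslant t$,
\[
\log\frac{f(x_i;\theta)}{f(x_i;\theta_0)}
=\sum_{j=1}^p\log(1+B_{jj})-\tfrac12|y_i+By_i|^2+\tfrac12|y_i|^2
\leqslant\tr B-y_i^TBy_i-\tfrac12|By_i|^2 .
\]
Average over $i$, using $\frac1n\sum_iy_iy_i^T=I+E_n$. The term $\tr B$ cancels,
and
\[
\tfrac1n\log\Lambda_n(\theta)
\leqslant-\tr(BE_n)-\tfrac12\|B\|^2-\tfrac12\tr(BE_nB^T)
\leqslant\delta_n\|B\|-\tfrac12(1-\delta_n)\|B\|^2 .
\]
Finally, $\delta_n\|B\|\leqslant\delta_n^2+\frac14\|B\|^2$ and
$\frac12(1-\delta_n)\geqslant\frac38$.
\end{proof}

\begin{lemma}\label{separation}
If $S$ is closed and disjoint from $C$, then $\inf_{\theta\in S}\|B_\theta\|>0$.
\end{lemma}

\begin{proof}
Otherwise \eqref{recover} gives points $(\W_k,\sigma_k^2)\in S$ with
$\W_k\W_k^T+\sigma_k^2I\to\Sigma_0$. The traces $\|\W_k\|^2+p\sigma_k^2$ are
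bounded, so a subsequence of these points converges to some $(\W,s)$ with
$s\geqslant0$ and $\W\W^T+sI=\Sigma_0$. The matrix $\Sigma_0$ is invertible and
$\W\W^T$ has rank at most $q<p$, so $s>0$. The limit thus lies in $\Theta$, and
hence in $S\cap C$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
By Lemma~\ref{separation}, choose $\gamma\in(0,1/4]$ with
$\|B_\theta\|\geqslant4\gamma$ on $S$. If $\delta_n\leqslant\gamma$ and
$\theta\in S$, Lemma~\ref{parabola} gives
$\frac1n\log\Lambda_n(\theta)\leqslant\gamma^2-2\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{strong}]
Almost surely $\delta_n\to0$. For independent data this is the strong law of large
numbers for the entries of $X_iX_i^T$. On this event, Theorem~\ref{finite} gives
(a) for all $S$ at once. If also $\Lambda_n(\theta_n)\geqslant c$ for large $n$,
then (a) forces $\theta_n\notin S$ for large $n$, which is \eqref{conv}. Moreover,
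by Lemma~\ref{parabola},
\begin{equation}\label{rate}
\|B_{\theta_n}\|^2\leqslant8\delta_n^2+\frac8n\log\frac1c
\qquad\text{whenever }\delta_n\leqslant\tfrac14\text{ and }
\Lambda_n(\theta_n)\geqslant c .
\end{equation}
So $B_{\theta_n}\to0$, and $\Sigma_{\theta_n}\to\Sigma_0$ by \eqref{recover}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weak}]
Take $h=e^{-\gamma^2}$, with $\gamma$ from Theorem~\ref{finite}. The probability
in (a) is at most $\PP(\delta_n>\gamma)$, which tends to zero. Once $h^n<c$, we
also have
\[
\PP(\theta_n\in S)\leqslant\PP(\delta_n>\gamma)+\PP(\Lambda_n(\theta_n)<c)\to0 .
\]
The conditions in \eqref{rate} hold with probability tending to one. Hence
$B_{\theta_n}\to0$, and so $\Sigma_{\theta_n}\to\Sigma_0$, in probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{mle}]
A maximizer exists when $\delta_n\leqslant1/4$ (Lemma~\ref{exists}), and it
satisfies $\Lambda_n(\theta_n)\geqslant\Lambda_n(\theta_0)=1$. Apply part (b) of
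Theorem~\ref{strong} or Theorem~\ref{weak} with $c=1$.
\end{proof}

\section{Auxiliary Lemmas}\label{aux}

Neither lemma below is used in the proof of the three theorems. The first spares
us from assuming in Corollary~\ref{mle} that the MLE exists. The second relates
the hypothesis of Theorem~\ref{weak} to the weak laws of the Wald--Wolfowitz
method. Both are proved in Appendix~\ref{auxproofs}.

\begin{lemma}\label{exists}
If $\delta_n\leqslant1/4$, then $\Lambda_n$ attains its supremum on every closed
set $\Theta_0$ containing $\theta_0$.
\end{lemma}

Say that a function $g$ obeys the weak law if
$n^{-1}\sum_{i\leqslant n}g(X_i)\to\mathbb E\,g(X_1)$ in probability.

\begin{lemma}\label{weaklaw}
We have $M_n\to\Sigma_0$ in probability if and only if $\log f(\cdot\,;\theta)$
obeys the weak law for every $\theta$. This is the case if, for every $\theta$ and
all sufficiently small $r>0$, the envelope
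$g_{\theta,r}=\sup_{d(\phi,\theta)\leqslant r}\log f(\cdot\,;\phi)$ obeys the weak
law.
\end{lemma}

\section{Limitations and Broader Impact}\label{limits}

The dimensions $p$ and $q$ are fixed, and we do not study limiting distributions.
For independent data $\mathbb E\,\delta_n^2=p(p+1)/n$, so \eqref{rate} and
\eqref{recover} give $\|\Sigma_{\theta_n}-\Sigma_0\|=O_{\PP}(n^{-1/2})$ at no
extra cost. A rate for $d(\theta_n,C)$ would require a quantitative form of
Lemma~\ref{separation}. The work is purely mathematical, and the proof is short
enough to be taught alongside the model.

\section{Conclusion}

The consistency theorem for PPCA reduces to a quadratic bound on the Gaussian
log-likelihood and one application of the Bolzano--Weierstrass theorem. The form
$\W\W^T+\sigma^2I$ enters the proof of the theorems only through
Lemma~\ref{separation}. In particular, Lemma~\ref{parabola} and the bound
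\eqref{rate} hold for any family of nondegenerate centered Gaussian laws
containing the true one, whether or not its parameters are identifiable.

\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1956)]{anderson}
T.~W. Anderson and H.~Rubin. Statistical inference in factor analysis.
\emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol.~V, 111--150, 1956.

\bibitem[Balanov et~al.(2026)]{balanov}
A.~Balanov, T.~Bendory and D.~Edidin. The generalized method of moments is
(almost) statistically efficient in low-SNR Gaussian latent-variable models.
arXiv:2605.30095, 2026.

\bibitem[Berk(1972)]{berk}
R.~H. Berk. Consistency and asymptotic normality of MLE's for exponential models.
\emph{Ann. Math. Statist.} 43:193--204, 1972.

\bibitem[Datta and Chakrabarty(2023)]{dc}
A.~Datta and S.~Chakrabarty. On the consistency of maximum likelihood estimation
of probabilistic principal component analysis. \emph{NeurIPS}, 2023.
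arXiv:2311.05046. Statement numbers refer to the arXiv version.

\bibitem[Drton et~al.(2026)]{drton}
M.~Drton, A.~McCormack and D.~Windisch. Asymptotics for model selection in
probabilistic principal component analysis. arXiv:2608.23513, 2026.

\bibitem[Gill(1976)]{gill}
R.~D. Gill. Consistency of maximum likelihood estimators of the factor analysis
model, when the observations are not multivariate normally distributed.
Report SW 48/76, Mathematisch Centrum, Amsterdam, 1976.

\bibitem[Kano(1983)]{kano}
Y.~Kano. Consistency of estimators in factor analysis.
\emph{J. Japan Statist. Soc.} 13:137--144, 1983.

\bibitem[Khare et~al.(2016)]{khare}
K.~Khare, S.~Oh, S.~Rahman and B.~Rajaratnam. A convex framework for
high-dimensional sparse Cholesky based covariance estimation.
arXiv:1610.02436, 2016.

\bibitem[Kiefer and Wolfowitz(1956)]{kiefer}
J.~Kiefer and J.~Wolfowitz. Consistency of the maximum likelihood estimator in the
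presence of infinitely many incidental parameters.
\emph{Ann. Math. Statist.} 27:887--906, 1956.

\bibitem[Redner(1981)]{redner}
R.~Redner. Note on the consistency of the maximum likelihood estimate for
nonidentifiable distributions. \emph{Ann. Statist.} 9:225--228, 1981.

\bibitem[Shapiro(1984)]{shapiro}
A.~Shapiro. A note on the consistency of estimators in the analysis of moment
structures. \emph{British J. Math. Statist. Psych.} 37:84--88, 1984.

\bibitem[Tipping and Bishop(1999)]{tipping}
M.~E. Tipping and C.~M. Bishop. Probabilistic principal component analysis.
\emph{J. Roy. Statist. Soc. B} 61:611--622, 1999.

\bibitem[van de Geer(2000)]{geer}
S.~van de Geer. \emph{Empirical Processes in M-Estimation}.
Cambridge University Press, 2000.

\bibitem[Wald(1949)]{wald}
A.~Wald. Note on the consistency of the maximum likelihood estimate.
\emph{Ann. Math. Statist.} 20:595--601, 1949.

\bibitem[Wolfowitz(1949)]{wolfowitz}
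J.~Wolfowitz. On Wald's proof of the consistency of the maximum likelihood
estimate. \emph{Ann. Math. Statist.} 20:601--602, 1949.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Counterexample: Wald's conditions at infinity fail for PPCA}
\label{waldfails}

Given $x\neq0$, let $\phi_k(x)$ be the parameter with $\W=(kx,0,\ldots,0)$ and
$\sigma^2=k^{-4}$. Since $p\geqslant2$, its covariance matrix
$\Sigma=k^2xx^T+k^{-4}I$ satisfies
\[
\det\Sigma=(k^2|x|^2+k^{-4})\,k^{-4(p-1)}\to0,\qquad
x^T\Sigma^{-1}x\leqslant k^{-2}.
\]
Hence $f(x;\phi_k(x))\to\infty$. Also $d(\phi_k(x),C)\to\infty$, because $C$ is
bounded. So for every $x\neq0$, the supremum of $f(x;\cdot)$ outside any ball of
$\Theta/C$ is infinite. This contradicts the second bound in Lemma 7.2 of
\citet{dc}. It also contradicts their Lemma 7.3, whose exceptional null set may
not depend on the sequence. The same obstruction is familiar from the normal
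location--scale family, where it is handled by grouping observations
\citep{kiefer}.

\subsection{Counterexample: a weak law for the sample mean is not enough}
\label{meanfails}

Let $X\sim\mathcal N(0,\Sigma_0)$ and $X_i=\xi_iX$, where the $\xi_i$ are
independent fair signs, independent of $X$. The $X_i$ are uncorrelated, each has
density $f(\cdot\,;\theta_0)$, and $n^{-1}\sum_iX_i\to0$ almost surely. The
densities are even, so $\Lambda_n=\Lambda_1^n$. Let
$S=\{\theta:d(\theta,C)\geqslant1\}$. By Appendix~\ref{waldfails}, there is almost
surely a least $k$ with $\phi_k(X_1)\in S$ and
$\Lambda_1(\phi_k(X_1))\geqslant2$. The estimator $\theta_n=\phi_k(X_1)$ satisfies
$\Lambda_n(\theta_n)\geqslant2^n$ and never leaves $S$. Both conclusions of
Theorem~\ref{weak} therefore fail for this sequence.

\subsection{Proofs of auxiliary lemmas}\label{auxproofs}

\begin{proof}[Proof of Lemma~\ref{exists}]
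Since $\Lambda_n(\theta_0)=1$, there is a maximizing sequence $\phi_k\in\Theta_0$
with $\Lambda_n(\phi_k)\geqslant1$. Lemma~\ref{parabola} gives
$\|B_{\phi_k}\|^2\leqslant8\delta_n^2\leqslant1/2$. Along a subsequence,
$B_{\phi_k}\to B$ with $\|B\|<1$. Then $I+B$ is invertible, and by
\eqref{recover} the matrices $\Sigma_{\phi_k}$ converge to an invertible matrix.
The trace and rank argument of Lemma~\ref{separation} now gives a further
subsequence of $\phi_k$ that converges in $\Theta$. Its limit lies in $\Theta_0$
and is a maximizer, by continuity of $\Lambda_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{weaklaw}]
We have
\[
\frac1n\sum_{i=1}^n\log f(X_i;\theta)-\mathbb E\log f(X_1;\theta)
=-\frac12\tr\bigl(\Sigma_\theta^{-1}(M_n-\Sigma_0)\bigr),
\]
which gives the forward implication. For the converse take $\sigma^2=1$, first
with $\W=0$ and then with $\W=(u,0,\ldots,0)$ for a unit vector $u$. The inverse
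covariances are $I$ and $I-\frac12uu^T$. Subtracting the two identities shows that
$u^T(M_n-\Sigma_0)u\to0$ in probability, and polarization gives $M_n\to\Sigma_0$
in probability.

For the last assertion, continuity of $\Sigma_\phi^{-1}$ and
$\log\det\Sigma_\phi$ at $\theta$ gives
\[
0\leqslant g_{\theta,r}(x)-\log f(x;\theta)\leqslant a(r)(1+|x|^2),
\qquad a(r)\to0\ \text{ as }r\to0 .
\]
The centered averages of these two functions thus differ in $L^1$ by at most
$2a(r)(1+\tr\Sigma_0)$, uniformly in $n$. Apply Markov's inequality, and let
$n\to\infty$ and then $r\to0$.
\end{proof}

\end{document}
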